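# Minimax Control of Diffusions with Unknown Drift and Diffusion Coefficients under Total Variation Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves a minimax control problem for stochastic differential equations whose drift and diffusion coefficients are both uncertain. The drift and covariance rate of the driving noise are unknown processes in a compact convex set, and the law of the noise lies within total variation distance $R$ of a Wiener measure. The data are bounded and Lipschitz, the control acts on the drift, and the noise is fully observed. For every horizon and every $R>0$, the minimax pay-off is obtained by a scalar minimization from the unique viscosity solution of an Isaacs equation with one additional state. The singular measures enter this equation as a gradient constraint. Nearly optimal controllers are constructed. For periodic data, under ergodicity and quadratic growth hypotheses and with two-sided drift uncertainty, the pay-off over a horizon $T$ is found in closed form up to $O(\log T)$. One controller attains this accuracy for all radii at once. The Isaacs equation extends to the Hellinger distance and to other bounded divergences.

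**Keywords:** Total variation distance, minimax control, singular measures, Isaacs equation.

## I. Introduction

Total variation distance measures how well two models can be told apart. If two laws are at distance $R$, the best test between them, with equal priors, errs with probability $(1-R/2)/2$. Robust control has mostly used relative entropy instead, because it leads to the dynamic programming equation of risk-sensitive control [2], [3]. For stochastic differential equations (SDEs) this choice has a cost. Any change of the diffusion coefficient makes the relative entropy infinite, so only the drift can be uncertain.

Charalambous, Tzortzis, Loyka and Charalambous [1] propose the total variation ball as a model for SDEs in which both coefficients are unknown. They maximize a linear functional over the whole ball, by moving mass $R/2$ from the cheapest outcomes to the most expensive ones. On path space, the resulting measure is in general not the law of an SDE with bounded coefficients. The formula therefore does not say what the worst such SDE is, or how to control against it.

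This paper treats that problem, for bounded Lipschitz data, control in the drift, and full observation. The main results are the following.

- (a) An exact dynamic programming equation for the minimax pay-off, with a uniqueness theorem and nearly optimal strategies (Theorem III.3).
- (b) A reduction to an obstacle problem on the original state space when only the diffusion coefficient is uncertain (Corollary III.9).
- (c) Under the long-horizon hypotheses of Section IV, the formula
$$D_T(R)=\big[(1-\alpha)c_0+\alpha c_1\big]T+s\,\mathsf I(\alpha)\sqrt T+O(\log T),\qquad \alpha=R/2,$$
attained by a controller that does not know $R$ (Theorem IV.1).

In (c), $c_0$ is the nominal optimal cost rate and $c_1$ is the minimax rate without the distance constraint. The constant $s^2$ is an asymptotic variance, and $\mathsf I$ is the Gaussian isoperimetric function.

The constraint bears on the whole path law, and total variation has no chain rule. The natural additional state is the likelihood ratio, but two obstacles arise. The likelihood ratio does not describe the singular part of the true law. It is also unknown to the controller, and in discrete time this is known to make similar recursions incorrect [12]. The first obstacle is removed by a description of the Lebesgue decomposition. The second is removed by duality, together with the observation that short increments of the noise supply random coins which a bounded drift can hardly bias.

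Section II states the problems and discusses earlier work. Section III characterizes the minimax pay-off, and Section IV derives the closed form. Section V treats other metrics, and Section VI gives examples. The viscosity arguments are in the Appendix.

## II. Extremum Problems

Let $\Omega_t$ be the space of continuous paths $[0,t]\to\mathbb R^d$ starting at $0$, with canonical process $B$. The nominal law $\mu$ is that of a Brownian motion with covariance rate $\Gamma_0$, a nonzero orthogonal projection. The usual case is $\Gamma_0=\mathrm{Id}$. A singular $\Gamma_0$ describes a nominal model that omits some noise channels.

Let $K$ be a compact convex set of pairs $(\theta,\Gamma)$, with $\theta\in\mathbb R^d$ and $\Gamma$ positive semidefinite, such that $(0,\Gamma_0)\in K$. Let $\mathcal P_t$ be the set of laws on $\Omega_t$ of continuous semimartingales, on any filtered space, whose drift and covariance rates take values in $K$. This set is convex. Put
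$$\Theta=\{\theta\in\operatorname{range}\Gamma_0:\ (\theta,\Gamma_0)\in K\}.$$

The controlled system and its cost over a horizon $t$ are
$$dX=b(X,u)\,dt+\sigma(X)\,dB,\quad X_0=x\in\mathbb R^n,\qquad J=\int_0^t c(X_v,u_v)\,dv+g(X_t).$$
The true drift is thus $b+\sigma\theta$, and the true diffusion coefficient is $\sigma\Gamma^{1/2}$. Throughout, $b,\sigma,c,g$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$. A control is any progressively measurable functional of $B$ with values in a compact metric space $U$.

For $\nu\in\mathcal P_t$, let $Z^\nu$ be the density of the part of $\nu$ that is absolutely continuous with respect to $\mu$. With the normalization of [1],
$$\|\nu-\mu\|_{TV}=2\big(1-E_\mu\min(Z^\nu,1)\big)\in[0,2].\tag{1}$$

**Problem II.1.** Given a horizon $T$ and a radius $R=2\alpha$, find
$$D_T(R)=\inf_u\ \sup\{E_\nu J:\ \nu\in\mathcal P_T,\ \|\nu-\mu\|_{TV}\le R\}.$$

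The controllers constructed below are of sample-and-hold type. For such controllers and invertible $\sigma$, the paths $X$ and $B$ determine each other causally. The constraint is then the total variation ball around the nominal law of the state.

**Problem II.2.** Let $\psi$ be bounded, Lipschitz, concave and nondecreasing on $[0,\infty)$, with $\psi(0)=0$. For a horizon $t\ge0$ and a weight $z\ge 0$, find
$$F_\psi(t,x,z)=\inf_u\ \sup_{\nu\in\mathcal P_t}\big\{zE_\nu J+E_\mu\psi(zZ^\nu)\big\}.$$

Three standard facts will be used.

- (F1) For $\nu\in\mathcal P_t$, the coefficients can be taken predictable on the canonical space. Given the past at a fixed time, the conditional law of the later increments is almost surely again in the class [18].
- (F2) Quadratic variations, integrals of continuous adapted processes, and solutions of the SDE under sample-and-hold controls have Borel versions valid under all $\nu$ simultaneously [17].
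- (F3) Uniformly in $\nu$ and $u$, for $h\le1$ and every $m$, $E_\nu|X_h-x|^m\le C_mh^{m/2}$. Two solutions with the same noise and control satisfy $E_\nu|X_h-X'_h|\le e^{Ch}|x-x'|$.

### A. Related Extremum Problems

(1) For $R=2$ the constraint is void, and Problem II.1 is a stochastic differential game [7], [8]. Its equation, with $t$ the remaining time, is
$$W_t=\min_{u\in U}\{c+b\cdot W_x\}+\max_{(\theta,\Gamma)\in K}\big\{\sigma\theta\cdot W_x+\tfrac12\operatorname{tr}(\sigma\Gamma\sigma^{\top}W_{xx})\big\},\qquad W(0,\cdot)=g.\tag{2}$$
We write $W$ for its unique viscosity solution that is bounded on bounded time intervals [16].

(2) Minimax control over the total variation ball, without the constraint $\nu\in\mathcal P_T$, is studied in [4]. In [5] a separate ball is imposed at each step of a discrete-time model. In [6] the error probability of a test is used to calibrate an entropy penalty, whereas Problem II.1 imposes it as the constraint.

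(3) The closest work is that of Backhoff-Veraguas and Tangpi [9] and Backhoff-Veraguas, Reppen and Tangpi [10]. They use the density as an additional state and derive Bellman and Isaacs equations for optimized certainty equivalents. There all measures are absolutely continuous, so the diffusion coefficient is known and no gradient constraint appears.

(4) A discrete-time recursion in the density was proposed for conditional value-at-risk in [11]. It was shown in [12] that its value need not be attained by any policy. The exactness of such a recursion therefore needs proof.

The dual variable used below adapts ideas from games with asymmetric information [13] and from target problems with controlled loss [14].

## III. Characterization of the Minimax Pay-off

We begin with two properties of the problems. For predictable $\theta$ with values in $\Theta$, put
$$\mathcal E^\theta_t=\exp\Big(\int_0^t\theta\cdot dB-\tfrac12\int_0^t|\theta|^2\,dv\Big).$$
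Let $\tau$ be the infimum of the times $v$ at which $\langle B\rangle_v\neq v\Gamma_0$ or $B_v\notin\operatorname{range}\Gamma_0$. On $\Omega_t$ put $N=\{\tau<t\}$, so that $\mu(N)=0$.

**Lemma III.1.** For every $\nu\in\mathcal P_t$, the singular part of $\nu$ is its restriction to $N$. Moreover, $Z^\nu\le\mathcal E^\theta_t$ for some predictable $\Theta$-valued $\theta$.

*Proof.* Let $(\theta',\Gamma)$ be the coefficients given by (F1). Put $\theta=\theta'$ when $\Gamma=\Gamma_0$ and $\theta'\in\operatorname{range}\Gamma_0$, and $\theta=0$ otherwise. The first case holds almost everywhere before $\tau$.

By Girsanov's theorem, $\tilde\nu=(\mathcal E_t^\theta)^{-1}\nu$ is a probability measure under which $B$ has no drift before $\tau$. Continue $B$ after $\tau$ by an independent nominal Brownian motion. By Lévy's theorem the resulting process $B'$ has law $\mu$, and $B'=B$ off $N$. By locality of stochastic integrals, for every Borel set $A$,
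$$\nu(A\setminus N)=E_{\tilde\nu}\big[\mathcal E_t^\theta(B)1_A(B);N^c\big]\le E\big[\mathcal E_t^\theta(B')1_A(B')\big]=E_\mu[\mathcal E_t^\theta1_A].$$
Both claims follow. ∎

In particular, a model in the ball can depart from the nominal covariance only with probability at most $\alpha$. It is free to choose when, and on which paths.

**Lemma III.2.** Write $F_\lambda$ for $F_\psi$ with $\psi(z)=\lambda\min(z,1)$. For $0<R\le2$,
$$D_T(R)=\inf_{\lambda\ge0}\big\{F_\lambda(T,x,1)-\lambda(1-\alpha)\big\}.\tag{3}$$

*Proof.* Fix a control. On the convex set $\mathcal P_T$, the map $\nu\mapsto E_\nu J$ is bounded and affine, and $\nu\mapsto E_\mu\min(Z^\nu,1)$ is concave. By (1), the constraint says that the second map is at least $1-\alpha$. This holds strictly at $\nu=\mu$, so Lagrange duality applies. Finally, the infima over $u$ and $\lambda$ commute. ∎

Define
$$\mathcal HF=\tfrac12\operatorname{tr}(\sigma\Gamma_0\sigma^\top F_{xx})+\min_{u\in U}\{zc+b\cdot F_x\}+\max_{\theta\in\Theta}\big\{z\,\sigma\theta\cdot F_{xz}+\tfrac12z^2|\theta|^2F_{zz}\big\}.$$

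**Theorem III.3.** Under the assumptions of Section II, the following hold.

1. The function $F_\psi$ is the unique continuous viscosity solution of
$$\min\{F_t-\mathcal HF,\ F_z-W\}=0\qquad(t>0,\ z>0),\tag{4}$$
$$F(0,x,z)=zg(x)+\psi(z),\qquad F(t,x,0)=0,$$
among functions that are $O(1+z)$ on bounded time intervals. Together with (3), it solves Problem II.1 for every $R>0$.

2. For every $\varepsilon>0$, Problem II.2, and Problem II.1 with $R>0$, have a non-randomized sample-and-hold $\varepsilon$-optimal controller. Between its stages it stores only the state and one real number.

3. For every $\varepsilon>0$, there is a single rule for choosing $(\theta,\Gamma)$ that achieves at least $F_\psi-\varepsilon$ in Problem II.2 against every control. The rule perturbs only the drift up to a random time, and then plays the game (2).

The proof occupies the next three subsections. We construct one recursion for each player and show that the two have the same limit. Below, $c_h=\int_0^hc(X_v,u_v)\,dv$. Constants depend only on the data, on $\psi$, and on a bound for the horizon.

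### A. Construction of the Controller

Fix a step $h$. Put $\overline W_0=g$ and $e_0=\psi$, and write $\overline f_j=z\overline W_j+e_j$. With $u\in U$ held constant, define
$$\overline W_{j+1}(x)=\inf_u\sup_{\nu\in\mathcal P_h}E_\nu[c_h+\overline W_j(X_h)],$$
$$\overline f_{j+1}(x,z)=\inf_u\sup_{\nu\in\mathcal P_h}\Big\{zE_\nu[c_h+\overline W_j(X_h)]+E_\mu e_j(X_h,zZ^\nu)\Big\}.\tag{5}$$

**Lemma III.4.** The function $e_j(x,\cdot)$ is concave and nondecreasing, and $0\le e_j\le\psi$. For bounded $jh$, there is a constant $L$, independent of $h$, such that $\overline W_j$ is $L$-Lipschitz and $\overline f_j(\cdot,z)$ is $Lz$-Lipschitz.

*Proof.* We use induction on $j$. The bounds on $e_{j+1}$ follow from
$$0\le E_\mu e_j(X_h,zZ^\nu)\le\psi(zE_\mu Z^\nu)\le\psi(z).$$
The expression in braces in (5) is concave in the measure $z\nu$, and these measures form a convex cone. Hence its supremum at total mass $z$ is concave in $z$, and so is the infimum over $u$. A nonnegative concave function on $[0,\infty)$ is nondecreasing.

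By Lemma III.1, the expression in braces equals
$$zE_\nu c_h+E_\mu\overline f_j(X_h,zZ^\nu)+zE_\nu[\overline W_j(X_h);N].\tag{6}$$
By (F3), the Lipschitz constants therefore satisfy $L_{j+1}\le e^{Ch}(L_j+Ch)$. ∎

Recursion (5) lets the action depend on $z$, which the controller does not know. We therefore pass to a dual variable. Put $P=\sup\psi$, and for $p\in[0,P]$ define
$$w_j(x,p)=\sup_{z>0}\frac{\overline f_j(x,z)-p}{z}.$$
By Lemma III.4, $w_j$ is uniformly bounded and $L$-Lipschitz in $x$, and $w_j(x,p)\ge w_j(x,P)=\overline W_j(x)$. In $p$ it is convex and lower semicontinuous on a compact interval, hence continuous. The supporting lines of $e_j(x,\cdot)$ have intercepts in $[0,P]$, so
$$\overline f_j(x,z)=\min_{0\le p\le P}\{p+zw_j(x,p)\}.\tag{7}$$

Call a Borel map $q:\Omega_h\to[0,P]$ a *test* if $q=P$ on $N$. Put
$$Q_j(x,u,q)=\sup_{\nu\in\mathcal P_h}E_\nu[c_h+w_j(X_h,q)].$$
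This quantity is uniformly bounded, uniformly Lipschitz in $x$, and at least $\overline W_{j+1}(x)$.

**Lemma III.5.** For all $x,p$ and $\varepsilon>0$, there are finitely many actions $u_i$, tests $q_i$ and probabilities $a_i$ such that
$$\sum_ia_iE_\mu q_i\le p+\varepsilon,\qquad\sum_ia_iQ_j(x,u_i,q_i)\le w_{j+1}(x,p)+\varepsilon.$$

*Proof.* Fix $u$ and $z>0$, and consider
$$E_\mu q+zE_\nu[c_h+w_j(X_h,q)].$$
By Lemma III.1, this depends on the test $q$ only through its class in $L^2(\mu)$. These classes form a weakly compact convex set. The expression is convex and strongly continuous in $q$, hence weakly lower semicontinuous. It is affine in $\nu$. By Fan's minimax theorem [19], $\min_q$ and $\sup_\nu$ commute.

By (7), minimizing pointwise over $q$ gives (6). Consequently,
$$\overline f_{j+1}(x,z)=\inf\{p'+zm':(p',m')\in\mathcal M\},$$
where $\mathcal M$ is the bounded set of all pairs $(E_\mu q,Q_j(x,u,q))$.

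Suppose that $(p,w_{j+1}(x,p))$ is outside the closure of $\operatorname{conv}\mathcal M+\mathbb R_+^2$. Then a linear form with nonnegative coefficients separates it strictly from that set. Since $\mathcal M$ is bounded, both coefficients can be taken positive. This gives $z>0$ with $p+zw_{j+1}(x,p)<\overline f_{j+1}(x,z)$, contrary to (7). ∎

Lemma III.5 calls for a lottery. The next lemma draws it from the noise itself.

**Lemma III.6.** For $0<\delta\le1$ and every integer $m\ge1$,
$$F_\psi(m(h+\delta),x,z)\le\overline f_m(x,z)+Czm\sqrt\delta.$$

*Proof.* The controller works in $m$ stages of length $\delta+h$. Suppose that $j+1$ stages remain, the state is $x$, and the stored number is $p$. Take $(a_i,u_i,q_i)$ from Lemma III.5.

During the first $\delta$ units of time, the controller holds a fixed action. It computes an index $i$ from the increment of $B$, in such a way that $i$ has law $(a_i)$ under $\mu$. It then holds $u_i$ for time $h$, and stores the number $p'=q_i$, evaluated on the noise of that second interval. There is one exception. If $N$ occurs in the first interval, it holds an action that is $\varepsilon$-optimal for $\overline W_{j+1}(x)$ and stores $p'=P$. Since $\mu(N)=0$,
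$$E_\mu p'\le p+\varepsilon.\tag{8}$$

Let $\nu\in\mathcal P_{\delta+h}$. Write $m_i=Q_j(x,u_i,q_i)$ and $m_*=\overline W_{j+1}(x)$, so that $m_i\ge m_*$. Condition at time $\delta$, and use (F1), (F3) and Lemma III.1 on the first interval:
$$
\begin{aligned}
E_\nu[c_{\delta+h}+w_j(X_{\delta+h},p')]
&\le m_*+\varepsilon+E_\nu[m_i-m_*;N^c]+C\sqrt\delta\\
&\le m_*+\varepsilon+E_\mu[\mathcal E^\theta_\delta(m_i-m_*)]+C\sqrt\delta\\
&\le w_{j+1}(x,p)+2\varepsilon+C'\sqrt\delta.
\end{aligned}\tag{9}
$$
The last step uses $E_\mu|\mathcal E_\delta^\theta-1|\le C\sqrt\delta$, which holds because $\Theta$ is bounded.

By continuity, the same stage rule satisfies (8) and (9) on a neighbourhood of $(x,p)$, after doubling $\varepsilon$. A countable subcover then gives a Borel rule.

Start from a minimizer $p_0$ in (7) with $j=m$, and let $p_m$ be the last stored number. Write $w_0(x,p)=g(x)+\chi(p)$, where $\chi(p)=\sup_{z>0}(\psi(z)-p)/z\ge0$. Iterating (8) and (9) gives, for every $\nu$,
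$$E_\mu p_m\le p_0+2m\varepsilon,\qquad E_\nu[J+\chi(p_m)]\le w_m(x,p_0)+m(4\varepsilon+C'\sqrt\delta).$$
Since $\psi(zZ^\nu)\le p_m+zZ^\nu\chi(p_m)$, we also have
$$E_\mu\psi(zZ^\nu)\le E_\mu p_m+zE_\nu\chi(p_m).$$
Combine the three inequalities and let $\varepsilon\to0$. ∎

### B. Construction of the Least Favourable Model

Put $\underline W_0=g$ and $\underline f_0=zg+\psi$. In the next recursion the coefficients are constant over a step, and the infima run over all controls:
$$\underline W_{j+1}(x)=\sup_{(\theta,\Gamma)\in K}\ \inf_{u(\cdot)}E^{\theta,\Gamma}[c_h+\underline W_j(X_h)],$$
$$\underline f_{j+1}(x,z)=\sup_{0\le y\le z,\ \theta\in\Theta}\Big\{(z-y)\underline W_{j+1}(x)+\inf_{u(\cdot)}E_\mu\big[y\mathcal E^\theta_hc_h+\underline f_j(X_h,y\mathcal E^\theta_h)\big]\Big\}.\tag{10}$$
Induction shows that these functions are locally Lipschitz and that $|\underline f_j|\le Cz$. It is clear from (10) that $\underline f_j-z\underline W_j$ is nondecreasing in $z$.

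**Lemma III.7.** $F_\psi(mh,x,z)\ge\underline f_m(x,z)$.

*Proof.* Assume $z>0$. Choose Borel $\varepsilon$-maximizers in the two recursions, again by countable covers. The model keeps a weight $z_i$, with $z_0=z$. At step $i$ it takes the maximizer $(y_i,\theta_i)$ for $\underline f_{m-i}(X_{ih},z_i)$.

- With probability $1-y_i/z_i$ it *switches*. It then uses the maximizers of the $\underline W$ recursion for this step and all later ones.
- Otherwise it uses $(\theta_i,\Gamma_0)$ for one step. It sets $z_{i+1}=y_i\mathcal E_h^{\theta_i}$, evaluated on the noise of that step.

This rule does not refer to the control. Fix any control, and let $\nu\in\mathcal P_{mh}$ be the resulting law of $B$. On the event of no switch in the first $i$ steps, the law of $B$ on $[0,ih]$ is $(z_i/z)\mu$. In particular $zZ^\nu\ge z_m$.

Define
$$A_i=zE[J;\ \text{a switch occurs in the first }i\text{ steps}]+E_\mu\big[z_ic_{ih}+\underline f_{m-i}(X_{ih},z_i)\big].$$
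After a switch at step $i$, the conditional remaining cost is at least $\underline W_{m-i}(X_{ih})-m\varepsilon$. Hence (10) gives $A_{i+1}\ge A_i-\varepsilon-zm\varepsilon$. Now $A_0=\underline f_m(x,z)$, while
$$A_m=zE_\nu J+E_\mu\psi(z_m)\le zE_\nu J+E_\mu\psi(zZ^\nu).$$
Let $\varepsilon\to0$. ∎

### C. Passage to Continuous Time

Let $\overline F$ be the upper limit of $\overline f_j(x',z')$, and $\underline F$ the lower limit of $\underline f_j(x',z')$, as $h\to0$ and $(jh,x',z')\to(t,x,z)$.

**Proposition III.8.** $\overline F$ is a subsolution and $\underline F$ is a supersolution of (4), including the boundary conditions. The comparison principle holds for (4) in the growth class of Theorem III.3.

The proof is in the Appendix.

We can now complete the proof of Theorem III.3. For $t>0$, apply Lemma III.7 with $h=t/m$, and Lemma III.6 with $\delta=m^{-3}$ and $h=t/m-\delta$. Letting $m\to\infty$ gives $\underline F\le F_\psi\le\overline F$, which is also immediate at $t=0$. Proposition III.8 gives $\overline F\le\underline F$. The three functions therefore coincide, which proves part 1.

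It follows that both recursions converge to $F_\psi$. So the strategies of Lemmas III.6 and III.7 are nearly optimal for large $m$. For Problem II.1, choose a nearly minimizing $\lambda$ in (3). This proves parts 2 and 3. ∎

**Remark.** By Lemma III.4, $F_\psi-zW$ is concave and nondecreasing in $z$. It increases strictly up to a level $z^*(t,x)\in[0,\infty]$ and is constant beyond it. Weight in excess of this level can therefore be transferred to the game (2) without loss. This is a dynamic counterpart of the solution in [1], where the density on all but the worst outcomes is capped at $1$.

**Corollary III.9.** If $\Theta=\{0\}$ and $R>0$, then
$$D_T(R)=\inf_{\lambda\ge0}\{v_\lambda(T,x)+\alpha\lambda\},$$
where $v_\lambda$ is the unique viscosity solution, bounded on bounded time intervals, of
$$\min\Big\{v_t-\tfrac12\operatorname{tr}(\sigma\Gamma_0\sigma^\top v_{xx})-\min_u\{c+b\cdot v_x\},\ \ v-W+\lambda\Big\}=0,\qquad v(0,\cdot)=g.$$

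*Proof.* Lemma III.1 gives $Z^\nu\le1$. Hence $F_\lambda$ is linear in $z$ on $[0,1]$, and we write it there as $z(v_\lambda+\lambda)$. If a test function $\varphi$ touches $v_\lambda$ at $(t,x)$, then $z(\varphi+\lambda)$ touches $F_\lambda$ from the same side at $(t,x,\frac12)$. Thus (4) yields the obstacle equation. Uniqueness is the standard comparison principle for obstacle problems [16]. Now apply (3). ∎

## IV. Closed Form of the Minimax Pay-off for Long Horizons

Write $\mathcal L^u\varphi=b\cdot\varphi_x+\frac12\operatorname{tr}(\sigma\Gamma_0\sigma^\top\varphi_{xx})$. Let $\Pi$ be the orthogonal projection onto the span of $\Theta$. We make the following assumptions.

- (A1) The data are periodic in $x$, and $0$ lies in the relative interior of $\Theta$. The case $\Theta=\{0\}$ is allowed.
- (A2) There is a constant $c_1$ such that $W(t,x)-c_1t$ is bounded.
- (A3) There are periodic $C^2$ functions $V,k$ and constants $c_0$, $s\ge0$, $C_0$ such that, with
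$$r=c+\mathcal L^uV-c_0,\qquad\xi=\Pi\sigma^\top V_x,\qquad\gamma=\mathcal L^uk+|\xi|^2-s^2,$$
we have $\min_ur(x,u)=0$ for all $x$, and $\gamma^2\le C_0r$.

The first condition in (A3) is the nominal ergodic Bellman equation. The second contains the Poisson equation for $|\xi|^2$ under the optimal feedback. Thus $s^2$ is the part of the asymptotic variance of the nominal cost that comes from the noise directions with uncertain drift.

For periodic data, (A2) and (A3) hold in the following standard case. The matrices $\sigma\Gamma\sigma^\top$ are uniformly positive definite over $K$, the set $U$ is convex, $b$ is affine in $u$, and $c$ is uniformly strongly convex in $u$. The ergodic equations are then solvable [20], and Schauder theory gives $V,k\in C^2$. Moreover $r\ge C^{-1}|u-u_0(x)|^2$ and $|\gamma|\le C|u-u_0(x)|$, where $u_0$ is the optimal feedback.

Let $\Phi$ be the standard normal distribution function, and put $\mathsf I=\Phi'\circ\Phi^{-1}$ with $\mathsf I(0)=\mathsf I(1)=0$.

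**Theorem IV.1.** Under (A1)–(A3) there is a constant $C$ such that, for all $T\ge2$, all $x$ and all $R=2\alpha\in[0,2]$,
$$\Big|D_T(R)-\big[(1-\alpha)c_0+\alpha c_1\big]T-s\,\mathsf I(\alpha)\sqrt T\Big|\le C\log T.\tag{11}$$
For each $T$, one controller satisfies the upper bound for all $R$ simultaneously.

The two bounds are proved separately. Put
$$M=\int\xi(X)\cdot dB,\qquad M'=\int(\sigma^\top V_x-\xi)(X)\cdot dB.$$
For $t\le\tau$, Itô's formula gives
$$\int_0^tc\,dv=c_0t+\int_0^tr\,dv+M_t+M'_t+V(x)-V(X_t).\tag{12}$$
Before $\tau$ the drift lies in $\Theta$. Hence $M'$ stopped at $\tau$ is a martingale under every $\nu\in\mathcal P_T$.

Theorem III.3 with $\psi=0$ identifies $W$ with the unconstrained minimax value. Together with (12) under $\mu$, this shows that $\Delta=c_1-c_0\ge0$.

**Lemma IV.2.** The upper bound in (11) holds for a controller independent of $R$.

*Proof.* If $\Delta=0$, a nearly optimal controller for (2) suffices. Assume $\Delta>0$, and put $v^*=1+\max|\xi|^2$ and $\Lambda=(v^*/\Delta)\log T$.

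Let $\vartheta$ be the minimum of $T$, of $\tau$, and of the first time at which $M_t-\Delta t$ reaches $\Lambda$. On a grid of mesh $h$, the controller holds a minimizer of $r(X_{ih},\cdot)$ until the first grid time after $\vartheta$. From then on it uses nearly minimizing actions of the $\overline W$ recursion.

By (F3) and uniform continuity, $h$ can be taken so small that $E_\nu\int_0^\vartheta(r+|\gamma|)\,dt\le1$ for all $\nu$. By periodicity and the convergence noted in the Appendix, we may also assume $\overline W_j\le W(jh,\cdot)+1$ for $jh\le T$. Then (12) and (A2) give
$$E_\nu J\le E_\nu\ell+C,\qquad\ell=c_1T+M_\vartheta-\Delta\vartheta\le c_1T+\Lambda.$$

We now argue as in [1]. A measure $\nu$ in the ball dominates $\rho\mu$ for some $0\le\rho\le1$ with $E_\mu\rho=1-\alpha$. Therefore
$$E_\nu\ell\le\alpha(c_1T+\Lambda)+E_\mu[\rho\ell].$$
The exponential martingale inequality gives $\mu(\vartheta<T)\le e^{-2\Delta\Lambda/v^*}=T^{-2}$. Off that event, $\ell=c_0T+M_T$. It follows that
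$$E_\mu[\rho\ell]\le(1-\alpha)c_0T+E_\mu[\rho M_T]+C,\qquad E_\mu\int_0^T|\gamma|\,dt\le C.$$

It remains to bound $E_\mu[\rho M_T]$. If $s=0$, Itô's formula for $k$ gives $E_\mu M_T^2\le C$, which suffices.

Let $s>0$. For $a\in\mathbb R$ and a standard normal variable $G$, put
$$\beta(t,y)=E\big(y-a+s\sqrt{T+1-t}\,G\big)^+.$$
Then $\beta_t=-\frac12s^2\beta_{yy}$. Also $|\partial_y^i\beta|\le C(T+1-t)^{(1-i)/2}$ for $i=2,3,4$, uniformly in $a$. Under $\mu$, the process $\beta(t,M_t)+\frac12\beta_{yy}(t,M_t)k(X_t)$ therefore has drift
$$\tfrac12\beta_{yy}\gamma+O\big((T+1-t)^{-1}\big).$$
Integrating gives $E_\mu(M_T-a)^+\le\beta(0,0)+C\log T$. Hence
$$E_\mu[\rho M_T]\le\inf_a\{(1-\alpha)a+\beta(0,0)\}+C\log T=s\,\mathsf I(\alpha)\sqrt{T+1}+C\log T.\qquad∎$$

**Lemma IV.3.** The lower bound in (11) holds.

*Proof.* Fix any control, and choose $\nu_1\in\mathcal P_T$ with $E_{\nu_1}J\ge c_1T-C$. If $s=0$, the measure $\alpha\nu_1+(1-\alpha)\mu$ and (12) give the claim. Assume $s>0$.

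We use a martingale familiar from proofs of Gaussian isoperimetry [21]. For a large constant $A$, put $\kappa_t=T+A\log T-t$ and $a_t=1/(s\sqrt{\kappa_t})$. Under $\mu$, solve
$$d\zeta=a_t\,\mathsf I(\zeta)\,dM,\qquad\zeta_0=1-\alpha.$$
Stop $\zeta$ at the time $\vartheta$, now the minimum of $T$ and the first time at which $\zeta\notin(1/T,1-1/T)$.

We use the following elementary facts:

- $\mathsf I\,\mathsf I''=-1$ and $\mathsf I(1-\alpha)=\mathsf I(\alpha)$;
- $\mathsf I\,\mathsf I'$ and $\mathsf I(\zeta)^2/\zeta$ are bounded;
- $\mathsf I(\zeta)\le C\zeta\sqrt{\log T}$ for $\zeta\ge1/T$.

The Girsanov drift associated with $\zeta$ is $a_t\mathsf I(\zeta)\xi/\zeta$. It lies in the span of $\Theta$ and has norm at most $C/\sqrt A$. By (A1) it lies in $\Theta$ once $A$ is large. Thus $\nu=\alpha\nu_1+\zeta_T\mu$ belongs to $\mathcal P_T$. It lies in the ball, because $\zeta_T\le1$ and $E_\mu\zeta_T=1-\alpha$.

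By (12), and since $M'$ is orthogonal to $\zeta$ and $r\ge0$,
$$E_\nu J\ge[\alpha c_1+(1-\alpha)c_0]T+E_\mu\int_0^\vartheta\big(\zeta r+a\,\mathsf I(\zeta)|\xi|^2\big)dt-C.\tag{13}$$

Put $Y_t=\mathsf I(\zeta_t)\big(s\sqrt{\kappa_t}+\frac12a_tk(X_t)\big)$. Before $\vartheta$, its drift under $\mu$ is
$$-\tfrac12a\,\mathsf I\,(s^2+|\xi|^2)+\tfrac12a\,\mathsf I\,\mathcal L^uk+O(1/\kappa_t).$$
Adding the integrand in (13) gives $\zeta r+\frac12a\,\mathsf I\gamma+O(1/\kappa_t)$. Since $\gamma^2\le C_0r$,
$$\zeta r+\tfrac12a\,\mathsf I\gamma\ \ge\ -Ca^2\mathsf I^2/\zeta\ \ge\ -C'/\kappa_t.$$
The expected integral in (13) is therefore at least $Y_0-E_\mu Y_\vartheta-C\log T$.

Here $Y_0\ge s\,\mathsf I(\alpha)\sqrt T-C$. Also $Y_\vartheta\le C\sqrt{\log T}$, because either $\kappa_\vartheta=A\log T$ or $\mathsf I(\zeta_\vartheta)\le\mathsf I(1/T)$. ∎

Lemmas IV.2 and IV.3 together prove Theorem IV.1. The two kinds of uncertainty play different roles in (11). Both affect $c_1$, but only the drift produces the $\sqrt T$ term. That term depends on the directions of $\Theta$ and not on its size. A second-order term of the same shape occurs in compression with errors [22].

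## V. Relation to Other Metrics

Let $\phi$ be convex and continuous on $[0,\infty)$, with $\phi(1)=0$ and $\phi'(\infty)=\lim_{z\to\infty}\phi(z)/z<\infty$. The associated divergence is
$$d_\phi(\nu,\mu)=E_\mu\phi(Z^\nu)+\phi'(\infty)\,\nu(N).$$
This family includes the squared Hellinger distance and the Jensen–Shannon divergence. It does not include relative entropy. Put $\psi(z)=\phi(0)+\phi'(\infty)z-\phi(z)$.

**Corollary V.1.** Replace the constraint in Problem II.1 by $d_\phi(\nu,\mu)\le R$, with $R>0$. The minimax pay-off is then
$$\inf_{\lambda\ge0}\big\{F(T,x,1)-\lambda(\psi(1)-R)\big\},$$
where $F$ is the unique solution of (4), in the class of Theorem III.3, with $F(0,x,z)=zg(x)+\lambda\psi(z)$.

*Proof.* The function $\psi$ is continuous, concave and nondecreasing, with $\psi(0)=0$ and $\psi(z)=o(z)$ at infinity. Moreover $d_\phi=\psi(1)-E_\mu\psi(Z^\nu)$. So the proof of Lemma III.2 applies.

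The functions $\psi_j=\min(\psi,jz,j)$ are admissible in Problem II.2, and $|\psi-\psi_j|\le\varepsilon_j(1+z)$ with $\varepsilon_j\to0$. Since $E_\mu Z^\nu\le1$, we get $|F_{\lambda\psi}-F_{\lambda\psi_j}|\le\lambda\varepsilon_j(1+z)$. Stability of viscosity solutions and Proposition III.8 finish the proof. ∎

Thus all these divergences share one equation, and differ only in its initial condition.

## VI. Examples

Let $n=d=1$, $dX=dB$, $c(x)=\cos x$, $g=0$ and $x=0$, with no control. Take $K=[-\kappa,\kappa]\times[\Gamma_-,\Gamma_+]$, where $0<\Gamma_-<1<\Gamma_+$. Then $c_0=0$ and $V=2\cos x$. Over the whole total variation ball, the solution of [1] puts mass $\alpha$ on the constant path, and the pay-off is $\alpha T+O(\sqrt T)$.

### A. Example A

Let $\kappa=0$, so that $s=0$. The ergodic form of (2) prescribes the second derivative of the potential as
$$\frac{2(c_1-\cos x)^+}{\Gamma_+}-\frac{2(\cos x-c_1)^+}{\Gamma_-}.$$
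A periodic solution exists when this function has mean zero, and (A2) then follows by comparison. The mean is zero for $c_1=\cos\omega$, where $\omega\in(0,\pi/2)$ solves
$$\tan\omega-\omega=\frac{\pi\Gamma_-}{\Gamma_+-\Gamma_-}.$$
Theorem IV.1 gives $D_T(R)=\alpha T\cos\omega+O(\log T)$. For $\Gamma_-=\frac12$ and $\Gamma_+=2$ we have $\cos\omega\approx0.415$. For long horizons, the whole ball thus overstates the worst cost by a factor of about $2.4$.

### B. Example B

Let $\kappa>0$. Now $\xi=-2\sin x$, and (A3) holds with $k=-\cos2x$, $s^2=2$ and $\gamma=0$. With $c_1$ the ergodic constant of (2),
$$D_T(R)=\alpha c_1T+\mathsf I(\alpha)\sqrt{2T}+O(\log T).$$
Any fixed amount of drift uncertainty, however small, produces the full second-order term.

## VII. Conclusion

For fully observed diffusions with bounded Lipschitz data and control in the drift, total variation uncertainty in both coefficients admits exact dynamic programming. The drift uncertainty enters through the likelihood ratio, and the singular measures enter through a gradient constraint. Under (A1)–(A3), nominal control with a single switch to the Isaacs control is within $O(\log T)$ of optimal at every radius. Controlled diffusion coefficients, partial observations, exact attainment of the optimum, and convergence rates for the recursions are not treated here.

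## Appendix: Proof of Proposition III.8

The recursions for $\overline W_j$ and $\underline W_j$ are monotone and stable. By Itô's formula, both are consistent with (2), whose minimum and maximum act on separate terms. Smooth upper and lower approximations of $g$ give barriers at $t=0$. Both recursions therefore converge to $W$ locally uniformly [15].

*Boundary conditions.* Both $\overline f_j$ and $\underline f_j$ are $O(z)$, which settles $z=0$. Lemma III.4 gives $\overline F\le zW+\psi$. Let $g'\le g$ be smooth with bounded derivatives. The choice $y=z$, $\theta=0$ in (10) gives, by induction, $\underline f_j\ge z(g'-C_{g'}jh)+\psi$. Hence $\overline F\le zg+\psi\le\underline F$ at $t=0$.

*Test functions.* Let $\varphi$ be smooth with compact support. Suppose that it touches the limit under consideration strictly at $(\bar t,\bar x,\bar z)$, with $\bar t,\bar z>0$. As in [15], along a sequence $h\to0$ there are points $((j+1)h,x,z)\to(\bar t,\bar x,\bar z)$ with the following property. After a vanishing constant is added to $\varphi$, it equals the recursion at that point, and bounds it on a fixed neighbourhood.

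The pair $(X_h,z\mathcal E_h^\theta)$ leaves any fixed neighbourhood of $(x,z)$ with probability $O(h^m)$ for every $m$. Also $\mathcal E_h^\theta$ has bounded moments. Such events therefore contribute $o(h)$ below, uniformly in the controls and coefficients.

*Supersolution.* The function $\underline F-zW$ is nondecreasing in $z$, so $\varphi_z\ge W$ at the contact point. Take $y=z$ and any $\theta\in\Theta$ in (10):
$$\varphi((j+1)h,x,z)\ge\inf_{u(\cdot)}E_\mu\big[z\mathcal E_h^\theta c_h+\varphi(jh,X_h,z\mathcal E_h^\theta)\big]+o(h).$$
Apply Itô's formula, divide by $h$, pass to the limit, and maximize over $\theta$. This gives $\varphi_t\ge\mathcal H\varphi$.

*Subsolution.* Suppose that $\varphi_z>W$ at the contact point. We must show that $\varphi_t\le\mathcal H\varphi$. Put
$$\hat e(x',\zeta)=\varphi(jh,x',\zeta)-\zeta\overline W_j(x').$$
There are $\rho\in(0,\bar z/2)$ and $\eta_0>0$, independent of small $h$, such that $e_j\le\hat e$ and $\hat e_\zeta\ge\eta_0$ whenever $|x'-\bar x|\le2\rho$ and $|\zeta-\bar z|\le2\rho$. Put $\eta=\eta_0\rho/(\bar z+\rho)$. Then, for $|x'-\bar x|\le\rho$, $|\zeta-\bar z|\le\rho$ and all $\zeta'\in[0,\zeta]$,
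$$e_j(x',\zeta')\le\hat e(x',\zeta)-\eta(\zeta-\zeta').\tag{14}$$
For $\zeta'\ge\bar z-2\rho$ this is immediate. For smaller $\zeta'$, monotonicity gives $e_j(x',\zeta')\le e_j(x',\bar z-2\rho)\le\hat e(x',\zeta)-\eta_0\rho$, which implies (14).

Fix $u\in U$ and $\nu\in\mathcal P_h$. Take $\theta$ from Lemma III.1, and put $\nu'=\mathcal E_h^\theta\mu$ and $\pi=\nu(N)$. Then
$$E_\mu(\mathcal E_h^\theta-Z^\nu)=\pi,\qquad\|\nu-\nu'\|_{TV}=2\pi.$$
Apply (14) with $\zeta=z\mathcal E_h^\theta$ and $\zeta'=zZ^\nu$:
$$E_\mu e_j(X_h,zZ^\nu)\le E_\mu\varphi(jh,X_h,z\mathcal E_h^\theta)-zE_{\nu'}\overline W_j(X_h)-\eta z\pi+o(h).$$
Under both $\nu$ and $\nu'$, we have $|\overline W_j(X_h)-\overline W_j(x)|\le\eta/2$ except with probability $o(h)$. Hence
$$E_\nu\overline W_j(X_h)-E_{\nu'}\overline W_j(X_h)\le\eta\pi+o(h).$$
The terms containing the singular mass $\pi$ cancel. So the expression in braces in (5) is at most
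$$zh\,c(x,u)+E_\mu\varphi(jh,X_h,z\mathcal E_h^\theta)+o(h).$$
Apply Itô's formula, then take the supremum over $\nu$ and the infimum over $u$. Dividing by $h$ and passing to the limit gives $\varphi_t\le\mathcal H\varphi$.

*Comparison.* Let $F^1$ be an upper semicontinuous subsolution and $F^2$ a lower semicontinuous supersolution. Assume that both are $O(1+z)$ on $[0,T']$, and that $F^1\le F^2$ at $t=0$ and at $z=0$. Put
$$\Xi=e^{At}(1+|x|^2+z+z^2)+\frac1{T'-t}.$$
Then $\Xi_z\ge1$. For large $A$, $\Xi_t$ exceeds by at least $1$ each of the linear diffusion operators in $\mathcal H$ applied to $\Xi$. Thus $F^2+\varepsilon\Xi$ satisfies both inequalities in (4) with margin $\varepsilon$.

If $F^1-F^2-\varepsilon\Xi$ is positive somewhere, it has a maximum with $0<t<T'$ and $z>0$. Double the variables $(x,z)$ with a quadratic penalty, and apply the parabolic theorem on sums [16, Theorem 8.3]. This gives semijets with a common gradient at two merging points. Along a subsequence, one of the two subsolution inequalities holds.

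- The gradient inequality contradicts the margin $\varepsilon$, because $W$ is continuous.
- The parabolic inequality also contradicts it. Indeed, $\mathcal H$ is an inf-sup of diffusion operators with drift $(b,0)$, dispersion matrix $\binom{\sigma\Gamma_0}{z\theta^\top}$ and running cost $zc$. These are locally Lipschitz in $(x,z)$, uniformly in $(u,\theta)$. By [16, Example 3.6], the difference of the two values of $\mathcal H$ has upper limit at most $0$.

Hence $F^1\le F^2+\varepsilon\Xi$. Let $\varepsilon\to0$. ∎
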